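# STOCHASTIC DOMINANCE CONSTRAINTS THAT REDUCE TO THE SUPPORT OF THE BENCHMARK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second order dominance constraint need only be imposed on the support of the benchmark, so that a benchmark with $m$ atoms gives $m$ expected value constraints. We determine which other dominance relations share this property. We consider translation invariant relations between finitely valued random variables which are generated by utility functions, and under which a constant is dominated exactly by the outcomes that never fall below it. Such a relation needs at least $m$ constraints for $m$ atoms. This number always suffices if and only if the relation is generated by the scale function of a possibly killed Lévy process without upward jumps. In that case the reduction to the support holds for all distributions with finite expected losses. Under the additional assumption of scale invariance there is a gap: either the relation is Fishburn's dominance of a degree in $[1,2]$, or it needs at least $m^{2-o(1)}$ constraints in the worst case. The exponent 2 is attained. Among the scale invariant relations in our class that are generated by concave utilities, only second order dominance has a finite description for a two-point benchmark. For bounded benchmarks and a subclass of scale functions covering all degrees in $[1,2]$, we also obtain an asymptotically sharp, distribution-free error bound for entropic approximation.

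*2020 Mathematics Subject Classification.* Primary: 90C15, 60E15; Secondary: 90C34, 60G51.

*Key words and phrases.* Stochastic dominance, semi-infinite programming, index set reduction, scale function, entropic approximation.

## 1. Introduction

Dominance constraints, introduced into optimization by Dentcheva and Ruszczyński [2], require a random outcome to be preferred to a benchmark by a whole class of decision makers. They lead to programs of the form

$$
\min_{x\in X}\ \mathbb E[f(x,\xi)]\quad\text{s.t.}\quad G(x,\xi)\succeq Y(\xi). \tag{1}
$$

Many of the relations in use are generated by one function. Call $\ell:\mathbb R\to\mathbb R$ a *kernel* if it is nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Write $G\succeq_\ell Y$ if

$$
\mathbb E[\ell(t-G)]\le \mathbb E[\ell(t-Y)],\qquad \forall t\in\mathbb R. \tag{2}
$$

The kernel $u_+^{\alpha-1}$, with $u_+^0:=\mathbf 1_{\{u>0\}}$, gives Fishburn's dominance $\succeq_\alpha$ of real degree $\alpha\ge1$ [5, 6]. Degrees 1 and 2 are first and second order dominance. Other families between these two orders appear in [7, 17], and Mao, Wang and Zhao [14] characterize fractional rules through invariance laws.

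Problem (1) is semi-infinite, and its numerical treatment depends on how far the index set can be reduced. For $\alpha=2$ and a finitely valued benchmark, it is enough to impose (2) at the atoms of $Y$ [2]. The same is true for $\alpha=1$, and finite formulations such as those in [13] rest on these facts. Liu, Sun and Xu [12] proved the reduction to the support for $\alpha=2$ and general distributions. They used it to replace (2) by a single entropic constraint in which $t$ is distributed as $Y$. For higher degrees, Lakshmanan, Pichler and Kopa [11] give test points which in general depend on the decision as well as on the benchmark.

We ask which dominance relations admit a reduction of this kind. We do not presuppose the form (2). Call a random variable *simple* if it takes finitely many values. A *dominance relation* is a relation between simple random variables of the form

$$
G\succeq Y\iff \mathbb E[\varphi(G)]\le\mathbb E[\varphi(Y)]\quad\forall\varphi\in\mathcal L,
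$$

where $\mathcal L$ is any family of real functions on $\mathbb R$, regarded as negative utilities. These are the integral stochastic orders [16], with no continuity required. We consider three conditions.

* **(A1)** For a constant $c$, $G\succeq c$ if and only if $G\ge c$ almost surely.
* **(A2)** $G\succeq Y$ implies $G+c\succeq Y+c$ for all $c\in\mathbb R$.
* **(A3)** $G\succeq Y$ implies $rG\succeq rY$ for all $r>0$.

A *description* of a benchmark $Y$ is a finite list of inequalities $\mathbb E[\varphi_i(G)]\le b_i$ that a simple $G$ satisfies exactly when $G\succeq Y$. The functions $\varphi_i$ and numbers $b_i$ are arbitrary and may depend on $Y$. Let $\kappa(m)\le\infty$ be the supremum, over benchmarks with $m$ atoms, of the least length of a description.

Our first main result (Theorem 3.3) concerns relations satisfying (A1) and (A2). We have $\kappa(m)\ge m$, with equality for all $m$ if and only if the relation is $\succeq_W$ for the scale function $W$ of a possibly killed Lévy process without upward jumps. First order dominance corresponds to a deterministic drift, second order dominance to Brownian motion, and the degrees in between to stable processes. For every such $W$, the reduction to the support holds for all distributions with finite expected losses (Theorem 2.1).

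Our second main result (Theorem 3.6) concerns relations satisfying (A1)–(A3). Either the relation is $\succeq_\alpha$ with $1\le\alpha\le2$, or $\kappa(m)\ge m^{2-o(1)}$. Thus a bound $\kappa(m)=O(m^{1.99})$ already forces $\kappa(m)=m$. If the utilities are concave, then $\kappa(2)<\infty$ holds only for second order dominance. These lower bounds concern descriptions valid for all simple $G$. They do not apply to formulations with auxiliary variables or to a particular model $G(x,\xi)$.

The idea that a maximum principle for a kernel signals a Markov process comes from potential theory. See Choquet and Deny [1] for matrices, Hunt [8] and Deny [3] for positive kernels, and Suzuki [18], with the work of M. Itô discussed there, for real kernels. Section 2 proves a one-sided counterpart of those results directly. The point sets behind our lower bound adapt the construction of Elekes and Erdős [4] of sets containing many similar copies of a pattern.

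Section 2 treats relations generated by a kernel. Section 3 proves the two main results. Section 4 applies the reduction to the entropic scheme of [12]. Section 5 gives examples, including one showing that the exponent 2 is sharp.

We use the following notation. The space of finitely supported signed measures on $\mathbb R$ with total mass zero is $\mathcal V$, and $\sigma(\varphi):=\int\varphi\,d\sigma$. The unit mass at $y$ is $\delta_y$. For a finite nonempty set $S$,

$$
\mathcal V_S:=\{\sigma\in\mathcal V:\ \sigma\{y\}\ge0\ \ \forall y\notin S\},\qquad
\mathcal V_S^+:=\{\sigma\in\mathcal V_S:\ \operatorname{supp}\sigma\subset[\min S,\infty)\}.
$$

If $Y$ has support $S$, then $\mathcal V_S$ consists of the positive multiples of $\operatorname{law}(G)-\operatorname{law}(Y)$ with $G$ simple. We write $\varphi\sim\chi$ on a set if $\varphi=c\chi+c'$ there, with constants $c>0$ and $c'$. Finally, $\kappa(m)\ge m^{2-o(1)}$ means $\liminf_{m\to\infty}\log\kappa(m)/\log m\ge2$.

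## 2. Reformulation

We begin by recalling scale functions. Let

$$
\psi(\lambda)=-q+\beta_1\lambda+\beta_2\lambda^2+\int_{(0,\infty)}\big(e^{-\lambda y}-1+\lambda y\mathbf 1_{\{y<1\}}\big)\Pi(dy),\qquad\lambda\ge0, \tag{3}
$$

where $q,\beta_2\ge0$, $\beta_1\in\mathbb R$, and $\Pi$ is a nonnegative measure with $\int\min(1,y^2)\,\Pi(dy)<\infty$. Assume that $\psi(\lambda)>0$ for large $\lambda$, and let $\Phi\ge0$ be the largest zero of $\psi$. Then $\psi+q$ is the Laplace exponent of a Lévy process $Z$ without upward jumps, and $q$ is a killing rate. Write $\mathbb E_t$ for expectation when $Z_0=t$. Let $\tau_b^+$ and $\tau_a^-$ be the first times at which $Z>b$ and $Z<a$, respectively.

We use the following facts; see [10, Theorems 3.12 and 8.1] or [9]. There is a unique kernel $W$, continuous on $(0,\infty)$, such that

$$
\int_0^\infty e^{-\lambda u}W(u)\,du=\frac1{\psi(\lambda)},\qquad\lambda>\Phi .
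$$

For $y<t<b$,

$$
\mathbb E_t\big[e^{-q\tau_b^+};\,\tau_b^+<\tau_y^-\big]=\frac{W(t-y)}{W(b-y)},\qquad
\mathbb E_t\big[e^{-q\tau_b^+};\,\tau_b^+<\infty\big]=e^{-\Phi(b-t)}. \tag{4}
$$

We call $W$ a *scale function*. The cited works leave out the deterministic case $\psi(\lambda)=\beta_1\lambda-q$. There $W(u)=e^{qu/\beta_1}/\beta_1$ for $u>0$, and (4) is immediate. Our convention $W(0)=0$ makes $W$ left-continuous. By (4), for each $z\ge0$,

$$
\frac{W(u)}{W(u+z)}\ \text{ is nondecreasing in }u>0\text{ and tends to }e^{-\Phi z}\text{ as }u\to\infty. \tag{5}
$$

The proofs in [2, 12] use the fact that $\mathbb E[(t-G)_+]$ is convex in $t$, while $\mathbb E[(t-Y)_+]$ is affine across each gap in the support of $Y$. Both properties fail for degrees $1<\alpha<2$. We replace them by a mean value inequality for $Z$.

**Theorem 2.1.** *Let $W$ be a scale function. Let $G$ and $Y$ be random variables such that $\mathbb E[W(t-G)]$ and $\mathbb E[W(t-Y)]$ are finite for all $t$, and put*

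$$
h(t):=\mathbb E[W(t-G)]-\mathbb E[W(t-Y)].
$$

(i) *If $h(Y)\le0$ almost surely, in particular if $h\le0$ on the support of $Y$, then $h\le0$ on $\mathbb R$.*

(ii) *If $\Phi=0$, then $\sup_{t\in\mathbb R}h(t)=\operatorname{ess\,sup}h(Y)$.*

**Proof.** Let $T$ be the closed support of $Y$. Suppose that $h(Y)\le c$ almost surely, with $c\in\mathbb R$. We must show that $h\le c$ on $\mathbb R$ if $c=0$ or $\Phi=0$.

*Step 1: $h\le c$ on $T$.* The function $h$ is left-continuous, and

$$
h(t+)-h(t)=W(0+)\big(P\{G=t\}-P\{Y=t\}\big).
$$

At an atom of $Y$ the claim is clear. Any other $t\in T$ is a limit of points $t_n\ne t$ with $h(t_n)\le c$, so $h(t)\le\min\{h(t-),h(t+)\}\le c$.

Dominated convergence gives $h(t)\to0$ as $t\to-\infty$. If $T$ is bounded below, then $0\le h(t)\le h(\min T)\le c$ for $t\le\min T$. Whether or not $T$ is bounded below, it follows that $c\ge0$.

*Step 2: a mean value inequality.* Suppose $P\{a<Y<b\}=0$. Let $t\in(a,b)$ and $\tau:=\min\{\tau_b^+,\tau_a^-\}$. We claim that

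$$
h(t)\le\mathbb E_t\big[e^{-q\tau}h(Z_\tau)\big]. \tag{6}
$$

Note that $Z_\tau=b$ if $\tau_b^+<\tau_a^-$, and $Z_\tau\le a$ otherwise. Put

$$
J(y):=\mathbb E_t[e^{-q\tau}W(Z_\tau-y)]-W(t-y).
$$

For $y\ge b$ both terms vanish. For $a\le y<b$, (4) and (5) give

$$
J(y)=\frac{W(t-a)}{W(b-a)}W(b-y)-W(t-y)\ge0,
$$

with equality at $y=a$. If $y<a$ is not an atom of $Z_\tau$, the strong Markov property at $\tau$, applied to the first formula in (4), gives $J(y)=0$. By monotone convergence $J$ is right-continuous, so $J(y)=0$ for all $y<a$. Hence $\mathbb E[J(G)]\ge0=\mathbb E[J(Y)]$, which is (6).

*Step 3: $h\le c$ on $(-\infty,b^*]$ for each $b^*\in T$.* Suppose that the finite number $M:=\sup_{t\le b^*}h(t)$ exceeds $c$. Take $t_n\le b^*$ with $c<h(t_n)\to M$. By Step 1, there is $a^*\in T$ such that each $t_n$ lies in a gap $(a_n,b_n)\subset[a^*,b^*]$ of $T$ with endpoints in $T$. Since $M>0$, (4) and (6) yield

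$$
h(t_n)\le p_nc+(1-p_n)M,\qquad p_n:=\frac{W(t_n-a_n)}{W(b_n-a_n)}\ge\frac{W(t_n-a_n)}{W(b^*-a^*)}.
$$

Thus $p_n\to0$, which forces $W(0+)=0$ and $t_n-a_n\to0$. But then $h$ is uniformly continuous on $[a^*,b^*]$, and $h(t_n)\le h(a_n)+o(1)\le c+o(1)$. This is a contradiction.

*Step 4: points to the right of $T$.* It remains to consider $t>b:=\max T$. Replacing $G$ by $\min\{G,b\}$ leaves $h$ unchanged on $(-\infty,b]$ and does not decrease it elsewhere. So assume $G\le b$. For $u>t$, inequality (6) on the interval $(b,u)$ gives

$$
h(t)\le c+W(t-b)\frac{h(u)}{W(u-b)}.
$$

Let $u\to\infty$. By (5) and dominated convergence,

$$
h(t)\le c+W(t-b)K,\qquad K:=\mathbb E[e^{\Phi(b-G)}]-\mathbb E[e^{\Phi(b-Y)}],
$$

and both expectations are finite. If $\Phi=0$, then $K=0$ and we are done.

Let $\Phi>0$ and $c=0$. The integral formula for the second divided difference of $\psi$ at $0,\Phi,\lambda$ reads

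$$
\frac{\Phi\,\psi(\lambda)}{\lambda(\lambda-\Phi)}=\frac q\lambda+\Phi\iint_{u,v\ge0,\ u+v\le1}\psi''(u\Phi+v\lambda)\,du\,dv .
$$

By (3), $\psi''$ is completely monotone, and hence so is the right side. By Bernstein's theorem it is the Laplace transform of a measure $\eta\ge0$ on $[0,\infty)$. Comparing transforms and using left-continuity, we obtain

$$
\int W(z-s)\,\eta(ds)=e^{\Phi z}-1,\qquad z\ge0 .
$$

Therefore $K=\int h(b-s)\,\eta(ds)\le0$ by Step 3. $\square$

No other kernel has this property, even for simple random variables.

**Theorem 2.2.** *Let $\ell$ be a kernel. Suppose that, for all simple $G$ and $Y$, the inequalities in (2) hold on $\mathbb R$ whenever they hold on the support of $Y$. Then $\ell$ is a scale function.*

**Proof.** Write $(\ell*\sigma)(t):=\int\ell(t-y)\,\sigma(dy)$. The hypothesis says that

$$
\sigma\in\mathcal V_S,\quad \ell*\sigma\le0\text{ on }S\quad\Longrightarrow\quad\ell*\sigma\le0\text{ on }\mathbb R. \tag{7}
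$$

We extract from (7) a random walk on each lattice and then pass to the limit. Such walks are used in the opposite direction in [15], to compute scale functions.

*Step 1: lattices.* Fix $\Delta>0$ and define the formal series

$$
w(z):=\sum_{k\ge1}\ell(k\Delta)z^k,\qquad\frac1{w(z)}=:\sum_{k\ge-1}a_kz^k,\qquad a_{-1}=\frac1{\ell(\Delta)}>0 .
$$

Refer to $k\Delta$ as site $k$, and identify measures on the sites with their generating series. Convolution with $\ell$ is then multiplication by $w$. Its value at a site depends only on the masses at earlier sites. We claim that

$$
a_n\ge0\quad(n\ge1),\qquad\sum_{k=-1}^na_k\le0\quad(n\ge0). \tag{8}
$$

Suppose $a_n<0$ for some $n\ge1$. Let $\sigma$ agree with $(-1+\varepsilon z^n)/w(z)$ at the sites $-1,\dots,n$, and place at site $n+1$ the mass that makes the total zero. For small $\varepsilon>0$, the mass $-a_n+\varepsilon a_0$ at site $n$ is positive. At the sites $-1,\dots,n+1$, the values of $\ell*\sigma$ are the coefficients of $-1+\varepsilon z^n$. This contradicts (7), with $S$ consisting of all these sites except $n$.

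Next let $\sigma$ agree with $-1/w(z)$ at the sites $-1,\dots,n-1$, with balancing mass $\sum_{k<n}a_k$ at site $n$. Then $\ell*\sigma\le0$ at the sites $-1,\dots,n$. Its value at site $n+1$ is $\ell(\Delta)\sum_{k\le n}a_k$, which is nonpositive by (7). This proves (8).

*Step 2: the limit.* By (8), $\sum|a_k|<\infty$. Thus $z/w(z)$ is analytic and nonzero near $0$, and $w$ has a positive radius of convergence. Taking $\Delta=1$ and using monotonicity, we get $\ell(u)=O(e^{\lambda_0u})$ for some $\lambda_0>0$. Put

$$
\psi_\Delta(\lambda):=\Delta^{-1}\sum_{k\ge-1}a_ke^{-\lambda k\Delta},\qquad\lambda\ge0,
$$

where the $a_k$ depend on $\Delta$. By (8), $\psi_\Delta$ is convex, $\psi_\Delta(0)\le0$, and $e^{-\lambda\Delta}\psi_\Delta''(\lambda)$ is completely monotone. For $\lambda>\lambda_0$, convergence of Riemann sums gives

$$
\psi_\Delta(\lambda)=\frac1{\Delta\,w(e^{-\lambda\Delta})}\longrightarrow\Big(\int_0^\infty e^{-\lambda u}\ell(u)\,du\Big)^{-1}\qquad(\Delta\downarrow0). \tag{9}
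$$

Convexity, (9) and $\psi_\Delta(0)\le0$ show that the functions $\psi_\Delta$ are uniformly bounded on bounded intervals as $\Delta\downarrow0$. A subsequence therefore converges locally uniformly on $(0,\infty)$ to a convex function $\psi$ with $-\infty<\psi(0+)\le0$. Passing to the limit in distributions gives $(-1)^n\psi^{(n+2)}\ge0$ for all $n\ge0$. Hence $\psi$ is smooth, and

$$
\psi''(\lambda)=\int_{[0,\infty)}e^{-\lambda y}\,\eta(dy)
$$

for some measure $\eta\ge0$.

Put $\beta_2:=\eta\{0\}/2$ and $\Pi(dy):=y^{-2}\eta(dy)$ on $(0,\infty)$. Finiteness of $\psi(0+)$ implies $\int_0^1\lambda\psi''(\lambda)\,d\lambda<\infty$, so $\int\min(1,y^2)\,\Pi(dy)<\infty$. Integrating twice yields (3) with $q=-\psi(0+)$. By (9), $\psi$ is positive for large $\lambda$, and its scale function $W$ equals $\ell$ almost everywhere. As $\ell$ is monotone and $W$ is continuous on $(0,\infty)$, we have $\ell=W$. $\square$

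## 3. Classification of dominance relations

We now turn to general relations. Throughout this section $\succeq$ is a dominance relation satisfying (A1). It is determined by the convex cone

$$
\mathcal C:=\{\sigma\in\mathcal V:\ \sigma(\varphi)\le0\ \ \forall\varphi\in\mathcal L\}.
$$

We write $\mathcal C_\alpha$ for the cone of $\succeq_\alpha$.

### 3.1. Test systems

A *test system* for a finite set $S$ is a finite list of functions such that $\sigma\in\mathcal V_S$ lies in $\mathcal C$ if and only if $\sigma(\varphi)\le0$ for each member $\varphi$.

Let $Y$ have support $S$. A test system gives a description of $Y$ of the same length. Conversely, apply a description to the laws $\operatorname{law}(Y)+\varepsilon\sigma$ with $\varepsilon>0$ small. This shows that the functions whose inequalities are active at $G=Y$ form a test system. So $\kappa$ can be computed from test systems. It is nondecreasing, since a test system for a set serves for its subsets.

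Let $a=\min S$. Restrict a test system to $[a,\infty)$, and delete members one at a time for as long as the list still describes $\mathcal C\cap\mathcal V_S^+$ within $\mathcal V_S^+$. We call the result a *reduced system*. A *witness* for a member $\varphi$ is a measure $\sigma\in\mathcal V_S^+$ with $\sigma(\varphi)=0$ and $\sigma(\chi)<0$ for all other members $\chi$. Witnesses belong to $\mathcal C$.

**Lemma 3.1.** *Let $s\in S$ and $y<s$. Every test system for $S$ has a member $\varphi$ which is constant on $[s,\infty)$ and satisfies $\varphi(y)>\varphi(s)$. If $y\ge\min S$, so does every reduced system.*

**Proof.** By (A1), each member satisfies $\varphi\le\varphi(s)$ on $[s,\infty)$. For each member $\varphi_i$ not constant there, choose $z_i>s$ with $\varphi_i(z_i)<\varphi_i(s)$. For small $\varepsilon>0$, the measure

$$
\sum_i(\delta_{z_i}-\delta_s)+\varepsilon(\delta_y-\delta_s)
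$$

passes the tests given by these members. By (A1) it is not in $\mathcal C$. It must therefore fail the test of a member which is constant on $[s,\infty)$. $\square$

The next lemma shows that a test needed for a small support persists in every larger one.

**Lemma 3.2.** *Let $\varphi$ belong to a reduced system for $S$, and let $a=\min S$.*

(i) *The function $\varphi$ is not constant. For each finite $F\subset[a,\infty)\setminus S$, it has a witness with positive mass at every point of $F$.*

(ii) *We have $\rho(\varphi)\le0$ for every $\rho\in\mathcal C$ supported in $[a,\infty)$. In particular, $\varphi$ is nonincreasing.*

(iii) *If $S\subset S'$, then every reduced system for $S'$, and hence every test system for $S'$, has a member $\chi$ with $\chi\sim\varphi$ on $[a,\infty)$.*

**Proof.** Part (i). A constant member could be deleted. Each member $\chi$ satisfies $\chi\le\chi(a)$, so there is a finite set $F'\supset F$ in $(a,\infty)$ such that $\sigma^\circ:=\sum_{y\in F'}(\delta_y-\delta_a)$ is strictly negative on all members. Since $\varphi$ cannot be deleted, some $\sigma'\in\mathcal V_S^+$ is positive on $\varphi$ and nonpositive on the other members. Take $\sigma'+c\sigma^\circ$ with the appropriate $c>0$.

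Part (ii). Take a witness $\sigma$ which is positive on $\operatorname{supp}\rho\setminus S$. For small $\varepsilon>0$ we have $\sigma+\varepsilon\rho\in\mathcal C\cap\mathcal V_S^+$, and so $\rho(\varphi)\le0$. Monotonicity follows from (A1).

Part (iii). Let $F\subset[a,\infty)$ be a finite set on which $\varphi$ is not constant. Let $\sigma$ be a witness which is positive on $F\setminus S$. If $\rho\in\mathcal V$ is supported on $F$, then $\sigma+\varepsilon\rho\in\mathcal V_S^+\subset\mathcal V_{S'}^+$ for small $\varepsilon>0$. Testing this measure with both systems gives

$$
\rho(\varphi)\le0\iff\rho(\chi)\le0\ \text{ for all members }\chi\text{ of the system for }S'\text{ with }\sigma(\chi)=0 .
$$

A half-space which is a finite intersection of homogeneous half-spaces equals one of them. Hence $\chi\sim\varphi$ on $F$ for some member $\chi$.

If no member worked on all of $[a,\infty)$, each would fail on a finite set. Taking $F$ to contain these finitely many sets gives a contradiction. $\square$

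### 3.2. Translation invariant relations

We can now identify the relations with the shortest possible descriptions.

**Theorem 3.3.** *Let $\succeq$ be a dominance relation satisfying (A1) and (A2). Every description of a benchmark with $m$ atoms has at least $m$ inequalities. Moreover, the following are equivalent.*

(a) *$\kappa(m)=m$ for every $m$.*

(b) *There is a scale function $W$ such that $\succeq$ and $\succeq_W$ coincide on simple random variables.*

*The function $W$ is unique up to a positive factor.*

**Proof.** Let $S=\{s_1<\dots<s_m\}$ and fix $s_0<s_1$. By Lemma 3.1, a test system for $S$ contains, for each $j$, a member $\varphi_j$ which is constant on $[s_j,\infty)$ but not on $[s_{j-1},\infty)$. These members are distinct, which proves the lower bound. Theorem 2.1(i) now shows that (b) implies (a).

Assume (a). Each $S$ then has a test system consisting only of $\varphi_1,\dots,\varphi_m$. Normalize $\varphi_j$ to vanish on $[s_j,\infty)$. For $j\ge2$ and $y\in[s_{j-1},s_j)$, the member given by Lemma 3.1 with $s=s_j$ can only be $\varphi_j$. Thus $\varphi_j>0$ on $[s_{j-1},s_j)$.

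In particular, each pair $a<s$ has a reduced system consisting of one function $k_{a,s}$. It is positive on $[a,s)$ and zero on $[s,\infty)$, and it is nonincreasing by Lemma 3.2(ii). By (A2) we may choose these functions so that

$$
k_{a,s}(y)=k_{a-s,0}(y-s).
$$

Return to a general $S$, and let $a\in S$ with $a<s_j$. By Lemma 3.2(iii), some member is equivalent to $k_{a,s_j}$ on $[a,\infty)$. This member is constant on $[s_j,\infty)$ but not on $[s_{j-1},\infty)$, so it is $\varphi_j$. Therefore

$$
\varphi_j\text{ is a positive multiple of }k_{a,s_j}\text{ on }[a,\infty). \tag{10}
$$

Apply (10) to $S=\{a',a,0\}$ with $a'<a<0$. It shows that $k_{a',0}$ and $k_{a,0}$ are proportional on $[a,\infty)$. After rescaling, these functions are thus restrictions of one function $y\mapsto\ell(-y)$, where $\ell$ is a kernel.

By (10), $\varphi_j$ is a positive multiple of $\ell(s_j-\cdot)$ on $[s_1,\infty)$. For $j=1$ both vanish there. Consequently, for every $S$ and every $\sigma\in\mathcal V_S^+$,

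$$
\sigma\in\mathcal C\iff\ell*\sigma\le0\text{ on }S. \tag{11}
$$

We may take $S=\operatorname{supp}\sigma\cup\{t\}$ with $t$ arbitrary. Hence $\mathcal C=\{\sigma\in\mathcal V:\ell*\sigma\le0\text{ on }\mathbb R\}$, that is, the relation is $\succeq_\ell$.

If $\sigma\in\mathcal V_S$ and $(\ell*\sigma)(\min S)\le0$, then $\sigma\in\mathcal V_S^+$. So (11) implies (7), and $\ell$ is a scale function by Theorem 2.2.

Finally, under (b), the function $y\mapsto W(-y)$ forms a reduced system for $\{a,0\}$ for each $a<0$. Uniqueness follows from Lemma 3.2(iii) with $S'=S$. $\square$

### 3.3. Scale invariant relations

We next allow longer descriptions, and assume (A1)–(A3) for the rest of the section. Increasing affine maps then carry reduced systems to reduced systems. By Lemma 3.2(iii), every affine copy of a small support inside a large one contributes a test. These tests can coincide only if the original test has symmetries. For a function $\varphi$ on $[0,\infty)$, put

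$$
\Gamma(\varphi):=\{(d,r):\ d\ge0,\ r>0,\ \varphi(d+r\,\cdot)\sim\varphi\text{ on }[0,\infty)\}.
$$

**Lemma 3.4.** *Let $\varphi$ belong to a reduced system for a set $S_0$ with $\min S_0=0$. If $\Gamma(\varphi)$ is at most countable, then $\kappa(m)\ge m^{2-o(1)}$.*

**Proof.** We may assume that all $\kappa(m)$ are finite. Fix $\varepsilon>0$ and an integer $n\ge2$.

Let $\Lambda_j$ be the additive group generated by the products of at most $j$ elements of $S_0$, including the empty product $1$. It is free abelian, with rank between $1$ and $(j+1)^{|S_0|}$. Since this bound is polynomial, there is $j$ such that

$$
\operatorname{rank}\Lambda_{j+1}\le(1+\varepsilon)k,\qquad k:=\operatorname{rank}\Lambda_j .
$$

Choose a basis $e_1,\dots,e_k$ of $\Lambda_j$ consisting of positive numbers. For an integer $L\ge1$, let

$$
B:=\Big\{\sum_i n_ie_i:\ n_i\in\{1,\dots,L\}\Big\},\qquad|B|=L^k .
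$$

For $s\in S_0$, the elements of $B+sB$ have coordinates of size $O(L)$ in a fixed basis of $\Lambda_{j+1}$. Hence $|B+sB|\le KL^{(1+\varepsilon)k}$, with $K$ independent of $L$.

Let $\mathbb F$ be the field generated by $S_0$ and the coordinates of the points of $\Gamma(\varphi)$. It is countable, so there are positive reals $\omega_1,\dots,\omega_n$ which are linearly independent over $\mathbb F$. Put

$$
R:=B\omega_1+\dots+B\omega_n,\qquad S:=\bigcup_{s\in S_0}(R+sR).
$$

Then $|R|=L^{kn}$ and $|S|\le|S_0|K^nL^{(1+\varepsilon)kn}$.

Fix a shortest test system for $S$. For $(a,b)\in R^2$ we have $a+bS_0\subset S$. By Lemma 3.2(iii), we can assign to $(a,b)$ a member which is equivalent to $\varphi((\cdot-a)/b)$ on $[a,\infty)$. If $(a,b)$ and $(a',b')$ receive the same member and $a\le a'$, then

$$
\Big(\frac{a'-a}b,\frac{b'}b\Big)\in\Gamma(\varphi).
$$

Whichever of $a$ and $a'$ is larger, it follows that $a'\in a+\mathbb Fb$ and $b'\in\mathbb Fb$.

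The $\omega_1$-coordinate of $b$ is nonzero, so a point on either of these two lines is determined by its $\omega_1$-coordinate. Each line therefore meets $R$ in at most $|B|$ points. Thus a member is assigned to at most $|B|^2$ pairs, and

$$
\kappa(|S|)\ge\frac{|R|^2}{|B|^2}=L^{2k(n-1)}.
$$

As $L$ is arbitrary and $\kappa$ is nondecreasing,

$$
\liminf_{m\to\infty}\frac{\log\kappa(m)}{\log m}\ge\frac{2(n-1)}{(1+\varepsilon)n}.
$$

Let $n\to\infty$ and $\varepsilon\downarrow0$. $\square$

The next lemma limits how smooth an indispensable test can be. If $\min S=0$ and $\sigma$ is a witness for $\varphi$, then (A3) and Lemma 3.2(ii) show that

$$
r\mapsto\int\varphi(ry)\,\sigma(dy)\quad\text{attains its maximum over }r>0\text{ at }r=1. \tag{12}
$$

**Lemma 3.5.** *Consider a reduced system for $S$, with $\min S=0$, whose members are continuous on $(0,\infty)$. Suppose that a member $\varphi$ is differentiable on $(0,\infty)\setminus E$, where $E\subset(0,\infty)$ is at most countable. Then either $\varphi$ has a witness with negative mass at a point of $E$, or*

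$$
\varphi(y)=\varphi(0)-By^p\quad(y>0)\qquad\text{for some }B>0,\ p\in\mathbb R .
$$

**Proof.** Suppose that the first alternative fails. Choose $z>0$ outside $S\cup E$ with $\varphi(z)<\varphi(0)$, and a witness with positive mass at $z$. Move each of its atoms in $E$, all of which are positive, to a nearby point outside $E$. Then add a small multiple of $\delta_z-\delta_0$ to make the integral of $\varphi$ zero again. By continuity we obtain a witness $\sigma$ with no mass on $E$ and with $\sigma\{z\}>0$.

For $y\in(0,\infty)\setminus E$, put $c(y):=(\varphi(y)-\varphi(0))/(\varphi(z)-\varphi(0))$. For small $\varepsilon>0$,

$$
\sigma+\varepsilon\big[(\delta_y-\delta_0)-c(y)(\delta_z-\delta_0)\big]
$$

is another witness with no mass on $E$. Differentiate (12) at $r=1$ for both witnesses and subtract. This gives $y\varphi'(y)=c(y)z\varphi'(z)$, that is,

$$
y\varphi'(y)=p\,(\varphi(y)-\varphi(0))
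$$

for a constant $p$. The continuous function $y^{-p}(\varphi(y)-\varphi(0))$ has derivative zero outside a countable set. It is therefore constant, and its value at $z$ is negative. $\square$

**Theorem 3.6.** *Let $\succeq$ be a dominance relation satisfying (A1)–(A3).*

(i) *Either $\succeq$ coincides with $\succeq_\alpha$ for some $\alpha\in[1,2]$, in which case $\kappa(m)=m$ for all $m$, or $\kappa(m)\ge m^{2-o(1)}$.*

(ii) *If all functions in $\mathcal L$ are convex and $\kappa(2)<\infty$, then $\succeq$ is second order dominance.*

**Proof.** Let $\varphi$ belong to a reduced system for $S$, and let $s>\min S$. Lemma 3.2(ii) and invariance give, for all $\sigma\in\mathcal C$ and $t\in\mathbb R$,

$$
\int\varphi\big(s+\varepsilon(y-t)\big)\,\sigma(dy)\le0\qquad\text{for all small }\varepsilon>0. \tag{13}
$$

Part (i). For $1\le\alpha\le2$, the function $\lambda^\alpha$ has the form (3), and its scale function is a multiple of $u_+^{\alpha-1}$. So $\kappa(m)=m$ for $\succeq_\alpha$ by Theorem 3.3.

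Now suppose that $\kappa(m)\ge m^{2-o(1)}$ fails. Then every finite set has a test system, and Lemma 3.4 shows that the symmetry sets $\Gamma(\varphi)$ considered there are uncountable. We determine all members of reduced systems.

*Step 1: continuity.* Suppose a member has a jump at some $s>\min S$. Letting $\varepsilon\downarrow0$ in (13) gives $\sigma((-\infty,t))\le0$ for $\sigma\in\mathcal C$ and $t\notin\operatorname{supp}\sigma$. Hence $\mathcal C\subset\mathcal C_1$. By (A1) the functions in $\mathcal L$ are nonincreasing, so $\mathcal C=\mathcal C_1$, and we are done.

We may thus assume that no such jump occurs. Lemma 3.2(iii), with $S'=S\cup\{\min S-1\}$, then shows that members are continuous at $\min S$ too.

*Step 2: a differential equation.* Translate so that $\min S=0$, and let $\varphi$ be a member. Identify $(d,r)$ with the map $y\mapsto d+ry$. Being uncountable, $\Gamma(\varphi)$ contains maps $g$ and $g_n\ne g$ with $g_n\to g$. Write

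$$
g^{-1}g_n(y)=y+\varepsilon_n(u_n+v_ny),\qquad0<\varepsilon_n\to0,\quad u_n^2+v_n^2=1,
$$

and pass to a subsequence with $(u_n,v_n)\to(u,v)$.

On any compact interval in $(0,\infty)$, the function $\varphi\circ g^{-1}g_n$ lies in the span of $\varphi$ and $1$ for large $n$. So does $(\varphi\circ g^{-1}g_n-\varphi)/\varepsilon_n$, and so does its distributional limit. Hence

$$
(u+vy)\varphi'=c\varphi+c'\quad\text{on }(0,\infty).
$$

The constants are independent of the interval once it is large enough for $\varphi$ to be nonconstant on it.

It follows that $\varphi$ is continuously differentiable wherever $u+vy\ne0$. If $u+vy$ vanishes at some $s>0$, solve the equation on each side of $s$. Since $\varphi$ is continuous, nonincreasing and nonconstant, we get

$$
\varphi(y)=\varphi(s)+A(s-y)_+^p-B(y-s)_+^p,\qquad p>0,\quad A,B\ge0. \tag{14}
$$

Thus $\varphi$ has at most one point of nondifferentiability in $(0,\infty)$. If it has one, then (14) holds with $p\le1$.

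*Step 3: the possible members.* Apply Lemma 3.5, with $E$ the set of points of nondifferentiability. In the first alternative, (14) holds with $p\le1$, and some witness has negative mass at $s$. All other terms in (12) are differentiable at $r=1$. Hence, for some $K\in\mathbb R$,

$$
\varphi(rs)-\varphi(s)\ge K(r-1)+o(|r-1|).
$$

If $p<1$, this forces $B=0$. If $p=1$, it forces $A\ge B$. So $\varphi$ is equivalent to a function of one of the forms

$$
(s-y)_+^p\quad(0<p<1),\qquad\quad A'(s-y)_+-B'y\quad(A',B'\ge0). \tag{15}
$$

In the second alternative, $\varphi\sim-y^p$, with $p>0$ by continuity at $0$. By Lemma 3.2(iii), $\varphi$ is equivalent on $[0,\infty)$ to a member $\chi$ of a reduced system for $S\cup\{-1\}$. The same alternatives apply to $\chi$. Either $\chi$ has a form in (15), and is affine for large $y$, or $\chi\sim-(y+1)^{p'}$, and has a finite nonzero derivative at $0$. In both cases $p=1$.

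Every member of every reduced system is therefore equivalent to a function in (15).

*Step 4: the degree.* Let $I$ be the set of $p\in(0,1]$ such that a function $(s-y)_+^p$ is equivalent to a member of a reduced system. Here necessarily $s>\min S$. By Lemma 3.1, a reduced system for $\{0,1\}$ has a member which is constant on $[1,\infty)$. So $I$ is nonempty, by (15).

By (13), $\mathcal C\subset\mathcal C_{1+p}$ for each $p\in I$. Taking limits gives $\mathcal C\subset\mathcal C_{1+p_*}$, where $p_*:=\inf I\in[0,1]$.

Conversely, let $0\ne\sigma\in\mathcal C_{1+p_*}$. For $p>p_*$, the function $(s-y)_+^p$ is a positive multiple of

$$
\int_{-\infty}^s(s-t)^{p-p_*-1}(t-y)_+^{p_*}\,dt .
$$

So $\sigma\in\mathcal C_{1+p}$ for all $p\ge p_*$, and in particular $\sigma\in\mathcal C_2$. By (15), $\sigma$ passes every test in a reduced system for $\operatorname{supp}\sigma$. Hence $\mathcal C=\mathcal C_{1+p_*}$.

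Part (ii). The functions in $\mathcal L$ are convex and nonincreasing, so $\mathcal C_2\subset\mathcal C$. Take a reduced system for $\{0,1\}$. By Lemma 3.2(ii), its members are convex. By Lemma 3.1, some member $\varphi$ is constant on $[1,\infty)$ and satisfies $\varphi(1/2)>\varphi(1)$.

This function is not of the power form in Lemma 3.5. Hence it has a witness with negative mass at a point of nondifferentiability in $(0,\infty)$. The only possible point is $1$, so $\varphi'(1-)<0$. Take $s=1$ in (13), subtract $\varphi(1)$ from the integrand, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. We obtain $\int(t-y)_+\,\sigma(dy)\le0$ for all $\sigma\in\mathcal C$ and all $t$. Thus $\mathcal C=\mathcal C_2$. $\square$

## 4. Entropic approximation

We return to problem (1) with the relation $\succeq_W$. Assume that the expected losses are finite for all $x$ and $t$, and let $P_0$ be the law of $Y=Y(\xi)$. Following [12], put

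$$
h(x,t):=\mathbb E[W(t-G(x,\xi))]-\mathbb E[W(t-Y)],\qquad\theta(x):=\sup_{t\in\mathbb R}h(x,t),
$$

$$
e_\gamma(x):=\frac1\gamma\log\int e^{\gamma h(x,t)}P_0(dt).
$$

The error analysis in [12], for $W(u)=u_+$, assumes a uniform lower bound on the probability of the nearly maximizing indices. The reduction theorem supplies such a bound for every bounded benchmark.

**Theorem 4.1.** *Let $W$ be a scale function with $\Phi=0$, for example $u_+^{\alpha-1}$ with $1\le\alpha\le2$. Suppose that $Y$ takes values in an interval of length $D>0$, and put $w:=W(D)$. For all $x\in X$ and all $\varepsilon,\gamma>0$,*

$$
P_0\{t:\ h(x,t)>\theta(x)-\varepsilon\}\ge\min\{1,\varepsilon/w\}, \tag{16}
$$

$$
0\le\theta(x)-e_\gamma(x)\le\frac{\log(1+\gamma w)}\gamma . \tag{17}
$$

*For each such $W$ and $D$, the supremum of the error over all pairs $(G,Y)$ is asymptotic to the right side of (17) as $\gamma\to\infty$.*

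**Proof.** Suppress $x$, and let $T$ be the support of $Y$. By Theorem 2.1(ii), $\theta=\sup_Th<\infty$. Put $A:=\{h>\theta-\varepsilon\}$ and $p:=P_0(A)$. We may assume $p<1$.

Choose $y_0\in T\setminus A$. Let $\tilde Y$ equal $y_0$ on $\{Y\in A\}$ and $Y$ elsewhere, and let $\tilde h$ correspond to the pair $(G,\tilde Y)$. Then

$$
d(t):=\tilde h(t)-h(t)=\mathbb E\big[W(t-Y)-W(t-y_0);\ Y\in A\big].
$$

For $t\ge t'$ and $y$ in $T$, we have $W(t-y)-W(t'-y)\in[0,w]$. Hence $|d(t)-d(t')|\le pw$ on $T$. Theorem 2.1(ii), applied to $(G,\tilde Y)$, gives for $t\in T$

$$
h(t)\le\sup_{t'\in T\setminus A}\big[h(t')+d(t')\big]-d(t)\le\theta-\varepsilon+pw .
$$

Taking the supremum over $t\in T$ proves (16).

By (16), $\theta-h(Y)$ is stochastically smaller than a uniform variable on $[0,w]$. Consequently

$$
1\ge e^{\gamma(e_\gamma-\theta)}\ge\frac{1-e^{-\gamma w}}{\gamma w}\ge\frac1{1+\gamma w},
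$$

which is (17).

For sharpness, let $\gamma w>1$ and $G=0$. Let $Y$ equal $D$ with probability $\log(\gamma w)/(\gamma w)$, and $0$ otherwise. Then $h(0)=0$ and $\theta=h(D)=\gamma^{-1}\log(\gamma w)$, while $e_\gamma\le\gamma^{-1}\log(1+\log(\gamma w))$. $\square$

The theorem applies in particular to the empirical distribution of any sample of $\xi$. So the single-sample entropic constraint of [12] obeys (17), relative to the sampled dominance constraint, for every sample size.

## 5. Examples

We close with some relations on each side of the classification.

**Example 1.** For $\psi(\lambda)=\lambda^\alpha$ with $1<\alpha<2$, Theorem 2.1 shows that dominance of degree $\alpha$ over a benchmark with atoms $y_1,\dots,y_m$ is equivalent to

$$
\mathbb E[(y_j-G(x,\xi))_+^{\alpha-1}]\le\mathbb E[(y_j-Y)_+^{\alpha-1}],\qquad j=1,\dots,m .
$$

These constraints are linear in the law of the outcome. As in the first order case, they need not be convex in $x$.

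For $\psi(\lambda)=\lambda^2+k\lambda$ with $k>0$, we get $W(u)=(1-e^{-ku})_+/k$. The relation is second order dominance of $e^{kG}$ over $e^{kY}$, which is the fractional rule of [7].

There is also an infinite-dimensional family that gives convex constraints. Let $\psi(\lambda)=\lambda^2-b(\lambda)$, where $b$ is a Bernstein function. For large $\lambda$,

$$
\frac{\lambda^2}{\psi(\lambda)}=\sum_{n\ge0}\Big(\frac{b(\lambda)}{\lambda^2}\Big)^n .
$$

Since $b(\lambda)/\lambda$ is completely monotone, this is the Laplace transform of a nonnegative measure. Hence $W$ is convex. When $G(\cdot,\xi)$ is concave, $\succeq_W$ is thus a relaxation of second order dominance with an exact formulation by $m$ convex constraints. By Theorem 3.6(ii), it is scale invariant only when it is second order dominance.

**Example 2.** We show that the exponent in Theorem 3.6(i) cannot be increased. Let $\mathcal L$ consist of the functions

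$$
\varphi_{a,b}(y):=(a-y)_++(b-y)_+-\int_0^1\big(a+u(b-a)-y\big)_+\,du,\qquad a\le b .
$$

They are nonincreasing, and $\varphi_{a,a}(y)=(a-y)_+$, so (A1) holds. Conditions (A2) and (A3) are clear. We claim that

$$
m^{2-o(1)}\le\kappa(m)\le\frac{m(m+1)}2 .
$$

Let $S=\{s_1<\dots<s_m\}$ and $\sigma\in\mathcal V_S$. Put $g(t):=-\int(t-y)_+\,\sigma(dy)$. Let $M(a,b)$ be the mean of $g$ over $[a,b]$, with $M(a,a)=g(a)$. Then

$$
Q(a,b):=-\sigma(\varphi_{a,b})=g(a)+g(b)-M(a,b).
$$

For the upper bound, assume $Q(a,b)\ge0$ for all $a\le b$ in $S$. We show that $Q\ge0$ everywhere.

The diagonal pairs and Theorem 2.1 give $g\ge0$ on $\mathbb R$, and $g=0$ on $(-\infty,s_1]$. The function $g$ is piecewise affine, concave on every interval disjoint from $S$, and constant for large $t$. Hence it is nondecreasing on $[s_m,\infty)$.

Suppose $Q$ has a negative minimum over $s_1\le a\le b\le s_m$. At a minimizer, $a<b$ and one of the two points is outside $S$. Say $a\notin S$; the other case is symmetric. We have

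$$
\partial_aM=\frac{M-g(a)}{b-a}.
$$

Minimality excludes a concave kink of $g$ at $a$. So $g$ is affine near $a$, and $g'(a)=\partial_aM$. It follows that

$$
\partial_a^2Q=-\frac{M-g(a)}{(b-a)^2}<0,
$$

because $M>g(a)+g(b)\ge g(a)$. This contradicts minimality.

The remaining pairs are handled as follows.

* If $s_m\le a$, then $M(a,b)\le g(b)$.
* If $s_1\le a<s_m<b$, then $M(a,b)$ is an average of $M(a,s_m)$ and $M(s_m,b)$. Both are at most $g(a)+g(b)$.
* If $a<s_1<b$, then $Q(a,b)\ge Q(s_1,b)\ge0$.
* If $b\le s_1$, then $Q(a,b)=0$.

Thus the functions $\varphi_{a,b}$ with $a\le b$ in $S$ form a test system.

For $S=\{0,1\}$, its nonzero members on $[0,\infty)$ are $(1-y)_+$ and $(1-y^2)_+/2$. If the relation were $\succeq_\alpha$ with $\alpha\in[1,2]$, Lemma 3.2(iii) would make one of them equivalent to $(1-y)_+^{\alpha-1}$. This forces $\alpha=2$. However, $\sigma=\delta_{1/2}-(\delta_0+\delta_1)/2$ lies in $\mathcal C_2$, while $\sigma(\varphi_{0,1})=1/8>0$. The lower bound now follows from Theorem 3.6(i).

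## REFERENCES

[1] G. Choquet and J. Deny, Modèles finis en théorie du potentiel, *Journal d'Analyse Mathématique*, 5 (1956/57), 77–135.

[2] D. Dentcheva and A. Ruszczyński, Optimization with stochastic dominance constraints, *SIAM Journal on Optimization*, 14 (2003), 548–566.

[3] J. Deny, Noyaux de convolution de Hunt et noyaux associés à une famille fondamentale, *Annales de l'Institut Fourier*, 12 (1962), 643–667.

[4] G. Elekes and P. Erdős, Similar configurations and pseudo grids, in *Intuitive Geometry (Szeged, 1991)*, North-Holland, Amsterdam, 1994, 85–104.

[5] P. C. Fishburn, Continua of stochastic dominance relations for bounded probability distributions, *Journal of Mathematical Economics*, 3 (1976), 295–311.

[6] P. C. Fishburn, Continua of stochastic dominance relations for unbounded probability distributions, *Journal of Mathematical Economics*, 7 (1980), 271–285.

[7] R. J. Huang, L. Y. Tzeng and L. Zhao, Fractional degree stochastic dominance, *Management Science*, 66 (2020), 4630–4647.

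[8] G. A. Hunt, Markoff processes and potentials II, *Illinois Journal of Mathematics*, 1 (1957), 316–369.

[9] A. Kuznetsov, A. E. Kyprianou and V. Rivero, The theory of scale functions for spectrally negative Lévy processes, in *Lévy Matters II*, Lecture Notes in Mathematics 2061, Springer, 2012, 97–186.

[10] A. E. Kyprianou, *Fluctuations of Lévy Processes with Applications*, 2nd edition, Springer, 2014.

[11] R. Lakshmanan, A. Pichler and M. Kopa, Higher-order stochastic dominance constraints in optimization, arXiv:2501.14565, 2025.

[12] Y. Liu, H. Sun and H. Xu, An approximation scheme for stochastic programs with second order dominance constraints, *Numerical Algebra, Control and Optimization*, 6 (2016), 473–490.

[13] J. Luedtke, New formulations for optimization under stochastic dominance constraints, *SIAM Journal on Optimization*, 19 (2008), 1433–1450.

[14] T. Mao, R. Wang and L. Zhao, Characterizing fractional degree stochastic dominance by invariance laws, manuscript, 2026.

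[15] A. Mijatović, M. Vidmar and S. Jacka, Markov chain approximations to scale functions of Lévy processes, *Stochastic Processes and their Applications*, 125 (2015), 3932–3957.

[16] A. Müller, Stochastic orders generated by integrals: a unified study, *Advances in Applied Probability*, 29 (1997), 414–428.

[17] A. Müller, M. Scarsini, I. Tsetlin and R. L. Winkler, Between first- and second-order stochastic dominance, *Management Science*, 63 (2017), 2933–2947.

[18] N. Suzuki, On real continuous kernels satisfying the semi-complete maximum principle, *Hiroshima Mathematical Journal*, 16 (1986), 573–595.
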